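# Minimum-Variance Adaptive Combiners for Slowly Drifting Tasks: A Matrix Completion Bound and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each node of an undirected network tracks its own vector parameter from measurements in white, spatially uncorrelated noise. The parameters follow a joint random walk whose increment covariance $Q$ is arbitrary and unknown. The nodes exchange only their estimates. Each node adapts its combination weights to minimize its own error, with no model of how the parameters are related. We bound the time-averaged, noise-normalized error of the network, assuming bounded fourth moments and no independence between weights and data. To first order for slow drift, and for a wide range of window lengths, this error is at most that of the *centralized* Kalman filter for the least favorable covariance that agrees with $Q$ on the nodes and links. Two consequences follow for Gaussian data. i) Over every compact class of covariances defined by conditions on nodes and links, the combiners are asymptotically minimax, with the exact constant, even among centralized estimators that know $Q$. ii) If the node and link blocks of $Q$ have a unique positive semidefinite completion, every node attains the centralized Kalman performance for the true $Q$ to first order. This covers a common parameter on any connected graph, as well as suitably rigid networks in which no node observes the whole parameter.

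**Index Terms**—Adaptive combiners, adaptive networks, diffusion, energy conservation, Kalman filter, matrix completion, minimax estimation, multitask estimation.

## I. INTRODUCTION

In an adaptive network, nodes improve their estimates by combining them with those of their neighbors, and the gain depends on the combination weights [1], [2]. Takahashi, Yamada, and Sayed [1] proposed a principle for choosing these weights without knowledge of the network statistics. Every node should learn, online, the unbiased combination that has minimum variance *for that node*. Their analysis treats a common parameter that each node could identify alone, and it assumes that the weights are independent of the estimation errors.

This principle raises a basic question: if each node minimizes only its own variance, how close does the network come to the best centralized estimator? The local problems are coupled, because the weights of one node determine the covariances faced by the others. The question is hardest when the nodes observe different parts of a parameter, or track different but related parameters. They then have neither a common cost nor a common value on which to agree.

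Known ways of approaching centralized performance largely rely on a model of the network. For a common parameter, weights computed from the noise variances match centralized LMS to first order in the stepsize [3]. Multitask diffusion uses a prescribed similarity between neighboring tasks [4]. If the tasks lie in a known subspace, a combination matrix designed for that subspace matches the centralized projected gradient algorithm [5], [6]. Distributed Kalman filters such as [7] use the global state-space model. Learned weights have been shown to recover clusters of identical tasks [8] and to do no worse than noncooperation [9]. The scheme closest to ours is that of [10], where each node keeps a private filter and fits its combiner to its own prediction errors. Its mean-square analysis is for static weights.

Individually optimal combining has also been studied outside adaptive filtering. Gaussian agents that know the network and remember their observations reach the optimal estimate of a static state [11]. For a random walk, [12] shows that minimum-variance updating is inefficient on the complete graph and that one extra stored value repairs it there. General graphs are left as a goal. The work [13] relates efficiency in large networks to signal diversity. Least-squares learners that pass on predictions of a common label approach the pooled predictor [14]–[16]. Local Wiener filters reach the centralized solution in a fully connected network when all targets span the same latent space [17]. In these works the nodes have, in effect, the same target.

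In this paper, we answer the question for arbitrary undirected graphs and arbitrarily correlated random-walk parameters, in the form of a bound that is sharp in the minimax sense. Let $Q$ be the covariance of the stacked parameter increments, and normalize the noise, assumed white and spatially uncorrelated, to unit covariance. For slow drift, the error of the centralized Kalman filter is $\operatorname{Tr}Q^{1/2}$ to first order. We give a least-squares combiner whose only parameter is a window length. If the window is long, but short compared with the time scale of the drift, the time-averaged error of the network is, to first order, at most

$$
\max\big\{\operatorname{Tr}(Q')^{1/2}\;:\;Q'\succeq0,\ \ Q'_{k\ell}=Q_{k\ell}\text{ whenever }k=\ell\text{ or }k,\ell\text{ are linked}\big\}. \tag{1}
$$

The network therefore benefits from all the correlation that is forced by the correlations between neighbors, although no node estimates $Q$ or solves (1). The bound holds for every combiner that solves the local problems in the long run, and it has an explicit form for every drift size and window length. For Gaussian data it yields the exact first-order minimax error under any compact prior restriction on nodes and links. It also yields centralized Kalman performance whenever $Q$ is the only feasible point of (1). To our knowledge, neither conclusion was available for learned weights with unknown task relations.

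The private filter is taken from [10], and the use of increments of the neighbors' estimates is suggested by [1]. The least-squares recursion is that of Vovk [18] and Azoury and Warmuth [19]. Drawing global conclusions from local orthogonality conditions is the method of [11], [14], and [16], where it is used to prove agreement. The new step replaces agreement by an energy relation, in the spirit of [20], that holds for *every* weighting matrix supported on the graph. Optimizing this matrix, which appears only in the proof, gives (1).

Section II states the data model. Section III formulates the local problem and solves it adaptively. Section IV proves the main bound, and Section V compares it with the Kalman filter. Section VI gives examples, and Section VII concludes. The Appendix treats random regressors.

### A. Notation

All quantities are real. We write $\operatorname{col}\{\cdot\}$ for stacked vectors or matrices, $\operatorname{diag}\{\cdot\}$ for block diagonal matrices, and $\|x\|_J^2=x^TJx$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite, and $A^{1/2}$ is the positive semidefinite square root.

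The network is an undirected graph $G$ on $N$ nodes. The neighborhood $\mathcal N_k$ includes $k$. The chromatic number of $G$ is $\chi$, so $\chi\le\max_k|\mathcal N_k|$. For a matrix $A$ partitioned by nodes, $A_{\rm d}=\operatorname{diag}\{A_{11},\dots,A_{NN}\}$. We say that $A$ is *supported on $G$* if $A_{k\ell}=0$ for all $\ell\notin\mathcal N_k$.

## II. DATA MODEL AND CENTRALIZED BENCHMARK

### A. Data Model

At time $i\ge1$, node $k$ measures its parameter $w_{k,i}\in\mathbb R^{M_k}$:

$$
d_{k,i}=w_{k,i}+v_{k,i},\qquad w_{k,i+1}=w_{k,i}+q_{k,i}. \tag{2}
$$

Omitting the node index denotes stacking, as in $w_i=\operatorname{col}\{w_{1,i},\dots,w_{N,i}\}$. Before seeing $d_{k,i}$, node $k$ forms an estimate $\psi_{k,i}$ of $w_{k,i}$. Its neighbors can use this estimate from time $i+1$ on. We set $\psi_0=0$.

Let $\{\mathcal F_i\}$ be a filtration such that $w_i$, $\psi_i$, and $v_{i-1}$ are $\mathcal F_i$-measurable.

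*Assumption 2.1 (Data model):*

a) $\mathrm E[v_i\mid\mathcal F_i]=0$ and $\mathrm E[q_i\mid\mathcal F_i,v_i]=0$.

b) $\mathrm E\,q_iq_i^T=Q$ for all $i$, and $\mathrm E\,v_iv_i^T\preceq\Sigma=\operatorname{diag}\{\Sigma_1,\dots,\Sigma_N\}$ for all large $i$, where $\Sigma\succ0$.

c) The fourth moments of $w_1$, $q_i$, and $v_i$ are bounded.

The *Gaussian model* is the case in which $w_1$ and all $q_i$ and $v_i$ are independent and Gaussian, and $v_i$ has covariance exactly $\Sigma$.

The matrix $Q$ may have any rank, and the nodes know neither $Q$ nor $\Sigma$. An important case is a common random walk $\theta_i\in\mathbb R^P$, with increment covariance $Q_\theta\succ0$, of which each node sees a part:

$$
w_{k,i}=H_k\theta_i,\qquad Q=HQ_\theta H^T,\qquad H=\operatorname{col}\{H_1,\dots,H_N\}. \tag{3}
$$

Here $H$ has rank $P$, while each $H_k$ may be a single row. Node $k$ need not know even its own $H_k$. The model with random regressors used in [1] is reduced to (2) in Section V-C.

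### B. Performance Measure and Benchmark

We measure performance by the steady-state *network misadjustment*

$$
\mathcal M\triangleq\limsup_{T\to\infty}\frac1T\sum_{i\le T}\sum_{k=1}^N\mathrm E\|w_{k,i}-\psi_{k,i}\|^2_{\Sigma_k^{-1}}. \tag{4}
$$

For scalar measurements, this is the sum over the nodes of the excess mean-square error divided by the noise variance. Define

$$
\mathcal K(Q)\triangleq\operatorname{Tr}\big(\Sigma^{-1/2}Q\,\Sigma^{-1/2}\big)^{1/2}. \tag{5}
$$

Consider the Gaussian model and the centralized Kalman estimate $\hat w_i=\mathrm E[w_i\mid d_1,\dots,d_{i-1}]$. Suppose first that $w_1$ is known. After whitening, the problem decouples along the eigenvectors of $\Sigma^{-1/2}Q\Sigma^{-1/2}$. For an eigenvalue $\lambda$, the error variance obeys $\pi_{i+1}=\pi_i/(1+\pi_i)+\lambda$ with $\pi_1=0$. It increases to $(\lambda+\sqrt{\lambda^2+4\lambda})/2$, which lies between $\sqrt\lambda$ and $\sqrt\lambda+\lambda$. Thus $\mathcal K(Q)$ is the Kalman misadjustment to first order for small $Q$.

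Not knowing $w_1$ cannot reduce the error, so

$$
\liminf_{i\to\infty}\mathrm E\|w_i-\hat w_i\|^2_{\Sigma^{-1}}\ge\mathcal K(Q). \tag{6}
$$

In the Gaussian model, every estimator based on the past data of the whole network therefore has $\mathcal M\ge\mathcal K(Q)$.

## III. ADAPTIVE COMBINERS

### A. Problem Formulation

In [1], unbiasedness is enforced by making the weights sum to one. This is no longer appropriate when neighbors estimate different quantities. We instead combine differences, which have zero mean however the parameters are related.

Fix an integer $L\ge1$. For $i>L$, define

$$
z_{k,i}\triangleq\frac1L\sum_{j=1}^Ld_{k,i-j},\qquad
\Delta_{\ell,i}\triangleq\psi_{\ell,i-1}-\psi_{\ell,i-1-L}, \tag{7}
$$

$$
\phi_{k,i}\triangleq\operatorname{col}\big\{\psi_{k,i-1}-z_{k,i},\ \ \Delta_{\ell,i}\ (\ell\in\mathcal N_k)\big\}. \tag{8}
$$

The average $z_{k,i}$ is private to node $k$, and the vector $\phi_{k,i}$ is available at node $k$ at time $i$. If the earlier estimates are unbiased, then $\mathrm E\,\phi_{k,i}=0$. In that case $z_{k,i}+C\phi_{k,i}$ is unbiased for every weight matrix $C$.

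The local minimum-variance problem is to choose $C$ to minimize the error covariance of this combination. The statistics of $\phi_{k,i}$ depend on all the other combiners and need not converge, so we pose the problem in terms of time averages. All sums over time below run over $L<i\le T$.

*Definition 3.1:* Square-integrable estimates $\{\psi_i\}$ are *locally optimal* if, for every node $k$ and all fixed vectors $a$ and $c$,

$$
\limsup_{T\to\infty}\frac1T\sum_i\mathrm E\Big[\big(a^T(w_{k,i}-\psi_{k,i})\big)^2-\big(a^T(w_{k,i}-z_{k,i})-c^T\phi_{k,i}\big)^2\Big]\le0. \tag{9}
$$

In words, no node could have reduced its long-run error, in any direction, by applying fixed weights to the inputs that it actually had.

### B. Adaptive Solution

Node $k$ sets $\psi_{k,i}=0$ for $i\le L$, with $A_{k,L}=I$ and $B_{k,L}=0$. For $i>L$ it computes

$$
\begin{cases}
A_{k,i}=A_{k,i-1}+\phi_{k,i}\phi_{k,i}^T,\\[2pt]
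\psi_{k,i}=z_{k,i}+B_{k,i-1}A_{k,i}^{-1}\phi_{k,i},\\[2pt]
B_{k,i}=B_{k,i-1}+(d_{k,i}-z_{k,i})\phi_{k,i}^T,
\end{cases} \tag{10}
$$

and sends $\psi_{k,i}$ to its neighbors. This is recursive least squares in the form of [18], [19]. The node stores a window of past values, and each update takes a number of operations quadratic in the length of $\phi_{k,i}$.

### C. Local Optimality of the Adaptive Solution

We first recall the deterministic inequality of [18], [19], with its proof. Fix $k$ and $a$, and omit the index $k$. Put

$$
b_i=a^T(d_i-z_i),\quad \hat b_i=a^T(\psi_i-z_i),\quad p_i=B_i^Ta,\quad h_i=\phi_i^TA_i^{-1}\phi_i .
$$

Then $p_i=p_{i-1}+b_i\phi_i$ and $\hat b_i=p_{i-1}^TA_i^{-1}\phi_i$. Let

$$
m_i=p_i^TA_i^{-1}p_i=\max_c\,\{2c^Tp_i-c^TA_ic\}.
$$

Expanding $m_i$, and using $c=A_i^{-1}p_{i-1}$ in the maximum that defines $m_{i-1}$, gives

$$
m_i=p_{i-1}^TA_i^{-1}p_{i-1}+2b_i\hat b_i+b_i^2h_i,\qquad
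m_{i-1}\ge p_{i-1}^TA_i^{-1}p_{i-1}+\hat b_i^2 .
$$

Hence $(b_i-\hat b_i)^2\le b_i^2-(m_i-m_{i-1})+b_i^2h_i$. We sum over $i$ and use $m_L=0$ and $m_T\ge2c^Tp_T-c^TA_Tc$. For every $c$, this yields

$$
\sum_i(b_i-\hat b_i)^2\le\sum_i(b_i-c^T\phi_i)^2+\|c\|^2+\sum_ib_i^2h_i. \tag{11}
$$

Moreover, $h_i=1-\det A_{i-1}/\det A_i$. Thus $0\le h_i<1$ and

$$
\sum_ih_i\le\log\det A_T\le\dim(\phi_i)\,\log\Big(1+\sum_i\|\phi_i\|^2\Big). \tag{12}
$$

We next check that feedback through the network does not spoil this bound. The vector $d_{k,i}-z_{k,i}$ is a fixed linear combination of finitely many noise and drift terms, so its fourth moments are bounded. Taking $c=0$ in (11) gives $\sum_i(b_i-\hat b_i)^2\le2\sum_ib_i^2$, whatever the neighbors send. Consequently, $\sum_i\mathrm E\|w_{k,i}-\psi_{k,i}\|^2=O(T)$ at every node.

By (7) and (8), it follows that $\sum_i\mathrm E\|\phi_{k,i}\|^2=O(T)$. Jensen's inequality in (12) gives $\mathrm E\sum_ih_i=O(\log T)$. Since $h_i^2\le h_i$, we obtain

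$$
\mathrm E\sum_ib_i^2h_i\le\Big(\sum_i\mathrm E\,b_i^4\Big)^{1/2}\Big(\mathrm E\sum_ih_i\Big)^{1/2}=O\big(\sqrt{T\log T}\big).
$$

Finally, $\psi_{k,i}$, $z_{k,i}$, $\phi_{k,i}$, and $w_{k,i}$ are $\mathcal F_i$-measurable. By Assumption 2.1a, replacing $d_{k,i}$ with $w_{k,i}$ lowers the expectations of the first two sums in (11) by the same amount. Dividing by $T$ gives (9). We have proved the following.

**Theorem 3.2 (Local Optimality):** Under Assumption 2.1, the estimates generated by (10) are locally optimal, for every graph, every $Q$, and every $L$.

## IV. STEADY-STATE MEAN-SQUARE ANALYSIS

In this section, $\{\psi_i\}$ is any locally optimal family of estimates. We begin with the matrix tools that the analysis needs.

### A. Completions and Weighting Matrices

Define the set of *completions* of $Q$, and the Kalman misadjustment of the least favorable one:

$$
\mathcal C(Q)\triangleq\{Q'\succeq0: Q'_{k\ell}=Q_{k\ell}\text{ for all }k\text{ and }\ell\in\mathcal N_k\},\qquad
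\mathcal K_G(Q)\triangleq\max_{Q'\in\mathcal C(Q)}\mathcal K(Q'). \tag{13}
$$

All completions have the same trace, so $\mathcal C(Q)$ is compact and the maximum exists. Note also that $\mathcal K_G(\gamma^2Q)=\gamma\,\mathcal K_G(Q)$ for $\gamma>0$.

Multiplying the variables of each node $k$ by $\Sigma_k^{-1/2}$ preserves (4), (9), and (13). We therefore take $\Sigma=I$ until the statement of Theorem 4.2.

*Lemma 4.1:* Let $\mathcal J$ be the set of symmetric positive definite matrices supported on $G$.

a) If $Q_n\to Q$, then $\limsup_n\mathcal K_G(Q_n)\le\mathcal K_G(Q)$.

b) For every $Q\succeq0$,

$$
\mathcal K_G(Q)=\inf_{J\in\mathcal J}\sqrt{\operatorname{Tr}(JQ)\operatorname{Tr}(J^{-1})}. \tag{14}
$$

c) If $Q\succ0$, then $\mathcal K_G(Q)=\mathcal K(Q)$ if and only if $Q^{-1/2}\in\mathcal J$.

d) Every $J\in\mathcal J$ satisfies $JJ_{\rm d}^{-1}J\preceq\chi J$.

On the complete graph, (14) is Alberti's variational formula [21]. The sparsity in c) parallels that of the inverse of the maximum-determinant completion [22].

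*Proof:* a) Maximizing completions of $Q_n$ form a bounded sequence, and every limit point belongs to $\mathcal C(Q)$. The claim follows from the continuity of $\mathcal K$.

b) For $X\succeq0$ and $J\succ0$, the Cauchy–Schwarz inequality for the trace inner product gives

$$
\operatorname{Tr}X^{1/2}=\operatorname{Tr}(J^{1/2}X^{1/2}J^{-1/2})\le\sqrt{\operatorname{Tr}(JX)\operatorname{Tr}(J^{-1})}. \tag{15}
$$

If $J\in\mathcal J$ and $X\in\mathcal C(Q)$, then $\operatorname{Tr}(JX)=\operatorname{Tr}(JQ)$. This proves "$\le$" in (14).

For the converse, let $\varepsilon>0$ and let $X$ maximize $\mathcal K$ over $\mathcal C(Q+\varepsilon I)$. For $0<t<1$, the matrix $(1-t)X+t(Q+\varepsilon I)$ lies in the same set and dominates $(1-t)X+t\varepsilon I$. If $X$ were singular, the value of $\mathcal K$ at this matrix would be at least $\sqrt{1-t}\,\mathcal K(X)+\sqrt{t\varepsilon}$. This exceeds $\mathcal K(X)$ for small $t$. Hence $X\succ0$.

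The gradient of $\mathcal K$ at $X$ is $X^{-1/2}/2$, and it must vanish on the unconstrained blocks. Therefore $J=X^{-1/2}$ belongs to $\mathcal J$, and

$$
\operatorname{Tr}(JQ)\le\operatorname{Tr}\big(J(Q+\varepsilon I)\big)=\operatorname{Tr}(JX)=\operatorname{Tr}(J^{-1})=\mathcal K_G(Q+\varepsilon I).
$$

Letting $\varepsilon\to0$ and using a) proves "$\ge$".

c) Necessity is the gradient condition just used. For sufficiency, put $J=Q^{-1/2}$ in (14).

d) Color $G$ with $\chi$ colors, and split a vector as $x=\sum_cx^{(c)}$ according to the colors of the nodes. Nodes of one color are not linked, so

$$
\|x\|_J^2\le\chi\sum_c\|x^{(c)}\|_J^2=\chi\|x\|_{J_{\rm d}}^2 .
$$

Thus $J_{\rm d}^{-1}\preceq\chi J^{-1}$. Multiplying on both sides by $J$ gives the claim. ∎

### B. Error Relations and Time Averages

It is convenient to work with the error of the *previous* estimate. Introduce

$$
\tilde\psi_i=w_i-\psi_i,\qquad e_i=w_i-\psi_{i-1},\qquad s_i=z_i-\psi_{i-1},
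$$

$$
\bar v_i=\frac1L\sum_{j=1}^Lv_{i-j},\qquad g_i=\sum_{j=1}^Lq_{i-j},\qquad r_i=\sum_{j=1}^L\frac{L-j+1}{L}\,q_{i-j}.
$$

Since $g_i=w_i-w_{i-L}$ and $z_i=w_i-r_i+\bar v_i$, we have

$$
e_i=\tilde\psi_{i-1}+q_{i-1}, \tag{16}
$$

$$
e_i+\Delta_i=e_{i-L}+g_i, \tag{17}
$$

$$
e_i=s_i-\bar v_i+r_i. \tag{18}
$$

Assumption 2.1a has the following consequences, however the weights depend on the data.

- The two terms on the right of (16) are uncorrelated.
- The vector $e_{i-L}$ is $\mathcal F_{i-L}$-measurable, so it is uncorrelated with $g_i$, $r_i$, and $\bar v_i$.
- The vector $\bar v_i$ is uncorrelated with $g_i$ and $r_i$.

Taking $c=0$ in (9) shows that $\tilde\psi$ has bounded time-averaged second moments. By (16)–(18), so do $e$, $\Delta$, and $s$. By (16), the limit superior of $T^{-1}\sum_i\mathrm E\|e_i\|^2$ is $\mathcal M+\operatorname{Tr}Q$.

Choose a sequence of horizons $T\to\infty$ that attains this limit superior. Pass to a subsequence along which the time-averaged second-moment matrix of $\operatorname{col}\{\tilde\psi_i,e_i,\Delta_i,s_i,\bar v_i,g_i,r_i\}$ converges. For fixed linear functions $x$ and $y$ of this vector, define along the subsequence

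$$
\langle x,y\rangle\triangleq\lim\frac1T\sum_i\mathrm E\,x_i^Ty_i,\qquad
[\![x]\!]_J^2\triangleq\langle x,Jx\rangle,\qquad [\![x]\!]\triangleq[\![x]\!]_I .
$$

This is a semi-inner product, so the Cauchy–Schwarz inequality applies. By construction,

$$
[\![e]\!]^2=\mathcal M+\tau^2,\qquad \tau^2\triangleq\operatorname{Tr}Q. \tag{19}
$$

### C. Approximate Orthogonality

Fix a node $k$ and a vector $a$. We sum the mean squares in (16) and shift the time index by one. The shift adds a fixed initial term and omits a nonnegative final term. Hence

$$
[\![a^Te_k]\!]^2\le[\![a^T\tilde\psi_k]\!]^2+a^TQ_{kk}a .
$$

The vectors $w_{k,i}-z_{k,i}$ and $e_{k,i}$ differ by the first block of $\phi_{k,i}$. Therefore (9) gives $[\![a^T\tilde\psi_k]\!]\le[\![a^Te_k-t\,c^T\phi_k]\!]$ for every $c$ and every real $t$. Combining the two inequalities,

$$
2t\,\langle a^Te_k,c^T\phi_k\rangle\le a^TQ_{kk}a+t^2[\![c^T\phi_k]\!]^2 .
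$$

Since $t$ is arbitrary,

$$
|\langle a^Te_k,c^T\phi_k\rangle|\le\sqrt{a^TQ_{kk}a}\;[\![c^T\phi_k]\!]. \tag{20}
$$

Now let $f_i=\operatorname{col}\{C_1\phi_{1,i},\dots,C_N\phi_{N,i}\}$ for fixed matrices $C_k$ with $M_k$ rows. Let $D=\operatorname{diag}\{D_1,\dots,D_N\}\succ0$. Apply (20) with $a^T$ and $c^T$ equal to corresponding rows of $D_k^{1/2}$ and $D_k^{-1/2}C_k$. Summing over rows and nodes and using the Cauchy–Schwarz inequality, we get

$$
|\langle e,f\rangle|\le\sqrt{\operatorname{Tr}(DQ)}\;[\![f]\!]_{D^{-1}}. \tag{21}
$$

### D. Energy Relation

Fix $J\in\mathcal J$, and put

$$
\alpha^2=\operatorname{Tr}(JQ),\qquad \beta^2=\operatorname{Tr}(J_{\rm d}Q)=\operatorname{Tr}(JQ_{\rm d}),\qquad \zeta^2=\operatorname{Tr}(J^{-1}).
$$

Equating the weighted energies of the two sides of (17) gives

$$
\mathrm E\|e_i\|_J^2+2\,\mathrm E\,e_i^TJ\Delta_i+\mathrm E\|\Delta_i\|_J^2=\mathrm E\|e_{i-L}\|_J^2+L\alpha^2 .
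$$

When we sum over $i$, the error energies telescope. Only $L$ fixed initial terms remain on the right, and $L$ nonnegative final terms on the left. Therefore

$$
[\![\Delta]\!]_J^2\le L\alpha^2-2\langle e,J\Delta\rangle. \tag{22}
$$

The graph enters at this point. Because $J$ is supported on $G$, the $k$th block of $J\Delta_i$ is $\sum_{\ell\in\mathcal N_k}J_{k\ell}\Delta_{\ell,i}$. This is a linear function of $\phi_{k,i}$, so (21) applies to $f=J\Delta$. With $D=J_{\rm d}$ and Lemma 4.1d, we obtain

$$
[\![\Delta]\!]_J^2\le L\alpha^2+2\sqrt\chi\,\beta\,[\![\Delta]\!]_J .
$$

For $J=I$ the factor $\sqrt\chi$ is not needed. Solving these quadratic inequalities gives

$$
[\![\Delta]\!]_J\le\sqrt L\,\alpha+2\sqrt\chi\,\beta,\qquad [\![\Delta]\!]\le(\sqrt L+2)\,\tau. \tag{23}
$$

Note that $\sqrt L\,\alpha=[\![g]\!]_J$. Up to a term that does not grow with $L$, the estimates move no more than the parameters do, in every norm supported on the graph.

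### E. Bound on the Misadjustment

A node with a large error must react strongly to its recent measurements, and this makes its estimate move. We now use this effect to turn (23) into a bound on the error. By (18),

$$
[\![e]\!]^2=-\langle e,\bar v\rangle+\langle e,r\rangle+\langle e,s\rangle. \tag{24}
$$

*First term.* By (17) and the uncorrelatedness noted above, $-\langle e,\bar v\rangle=\langle\Delta,\bar v\rangle$. The noise is white, so $[\![\bar v]\!]_{J^{-1}}\le\zeta/\sqrt L$. Hence (23) gives

$$
-\langle e,\bar v\rangle\le[\![\Delta]\!]_J\,[\![\bar v]\!]_{J^{-1}}\le\zeta\Big(\alpha+2\sqrt{\chi/L}\;\beta\Big). \tag{25}
$$

*Second term.* Again by (17), $\langle e,r\rangle=\langle g,r\rangle-\langle\Delta,r\rangle$. Here $\langle g,r\rangle=(L+1)\tau^2/2$ and $[\![r]\!]\le\sqrt L\,\tau$. Thus

$$
\langle e,r\rangle\le\Big(\frac{L+1}2+L+2\sqrt L\Big)\tau^2. \tag{26}
$$

*Third term.* At each node choose orthonormal coordinates that diagonalize $Q_{kk}$. Index all these coordinates by $j$, and denote the corresponding eigenvalues by $\tau_j^2$. Then $\sum_j\tau_j^2=\tau^2$. By (15), $\sum_j\tau_j=\operatorname{Tr}Q_{\rm d}^{1/2}\le\beta\zeta$.

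Since $-s_{k,i}$ is the first block of $\phi_{k,i}$, inequality (20) gives $|\langle e^{(j)},s^{(j)}\rangle|\le\tau_j[\![s^{(j)}]\!]$ for the $j$th coordinates. Using (18) once more,

$$
[\![s^{(j)}]\!]^2=\langle e^{(j)}+\bar v^{(j)}-r^{(j)},\,s^{(j)}\rangle\le\Big(\tau_j+\frac1{\sqrt L}+\sqrt L\,\tau_j\Big)[\![s^{(j)}]\!].
$$

It follows that

$$
\langle e,s\rangle\le\sum_j\tau_j[\![s^{(j)}]\!]\le\frac{\beta\zeta}{\sqrt L}+(1+\sqrt L)\,\tau^2. \tag{27}
$$

Let $\delta=3\sqrt{\chi/L}$. Insert (25)–(27) into (24), and use (19) together with $(L+1)/2+L+3\sqrt L\le5L$. This gives

$$
\mathcal M\le\zeta(\alpha+\delta\beta)+5L\tau^2 .
$$

By the Cauchy–Schwarz inequality,

$$
(\alpha+\delta\beta)^2\le(1+\delta)(\alpha^2+\delta\beta^2)=(1+\delta)\operatorname{Tr}\big(J(Q+\delta Q_{\rm d})\big).
$$

The estimates do not depend on $J$. We may therefore take the infimum over $J\in\mathcal J$ and apply (14) to $Q+\delta Q_{\rm d}$. Restoring $\Sigma$, we arrive at the main result.

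**Theorem 4.2 (Completion Bound):** Suppose that Assumption 2.1 holds on an undirected graph $G$. Let $L\ge1$ and $\delta=3\sqrt{\chi/L}$. Then all locally optimal estimates, and in particular those generated by (10), satisfy

$$
\boxed{\;\mathcal M\le\sqrt{1+\delta}\;\,\mathcal K_G(Q+\delta Q_{\rm d})+5L\operatorname{Tr}(\Sigma^{-1}Q).\;} \tag{28}
$$

*Remark 4.3 (Subnetworks):* Condition (9) includes all vectors $c$ that ignore some of the neighbors. Hence (28) holds simultaneously for every subset of nodes, with its induced subgraph and its submatrices of $Q$ and $\Sigma$. For a single node $k$, the bound is

$$
(1+3/\sqrt L)\operatorname{Tr}\big(\Sigma_k^{-1/2}Q_{kk}\Sigma_k^{-1/2}\big)^{1/2}+5L\operatorname{Tr}(\Sigma_k^{-1}Q_{kk}).
$$

In the slow-drift regime defined next, no node does worse, to first order, than its own stand-alone Kalman filter.

## V. COMPARISON WITH THE CENTRALIZED KALMAN FILTER

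We say that the network is in the *slow-drift regime* if $G$ and $\Sigma$ are fixed, the drift covariance is $\gamma^2Q$, and

$$
\gamma\to0,\qquad L\to\infty,\qquad \gamma L\to0. \tag{29}
$$

No finer tuning of $L$ is required. In this regime $\delta\to0$, and (28) becomes

$$
\mathcal M/\gamma\le\sqrt{1+\delta}\;\mathcal K_G(Q+\delta Q_{\rm d})+5\gamma L\operatorname{Tr}(\Sigma^{-1}Q). \tag{30}
$$

By Lemma 4.1a, $\mathcal M\le\gamma\,\mathcal K_G(Q)+o(\gamma)$. This is the bound (1).

### A. Minimax Optimality

Call a set $\mathcal Q$ of covariance matrices *local* if $Q\in\mathcal Q$ implies $\mathcal C(Q)\subset\mathcal Q$. Equivalently, membership in $\mathcal Q$ depends only on the node and link blocks. Bounds on the drift of each task, similarity of neighboring drifts, and linear constraints between linked drifts all define local sets. Convexity is not required.

Let $\mathcal Q$ be nonempty, compact, and local, and put $V(\mathcal Q)=\max_{Q\in\mathcal Q}\mathcal K(Q)$. Locality gives $\mathcal K_G(Q)\le V(\mathcal Q)$ on $\mathcal Q$.

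Take any $Q_n\in\mathcal Q$ and $\delta_n\to0$. Every subsequence of $Q_n+\delta_n(Q_n)_{\rm d}$ has a further subsequence that converges to a point of $\mathcal Q$. Lemma 4.1a then shows that

$$
\limsup_{\delta\to0}\ \sup_{Q\in\mathcal Q}\mathcal K_G(Q+\delta Q_{\rm d})\le V(\mathcal Q).
$$

We combine this with (30), and apply (6) at a maximizer of $\mathcal K$ over $\mathcal Q$, to obtain the following.

**Theorem 5.1 (Minimax Optimality):** Let $\mathcal Q$ be nonempty, compact, and local, and let the drift covariance be $\gamma^2Q$ with $Q\in\mathcal Q$.

a) Under Assumption 2.1, in the regime (29), the combiners (10) satisfy

$$
\sup_{Q\in\mathcal Q}\mathcal M\le\gamma V(\mathcal Q)+o(\gamma).
$$

b) In the Gaussian model, every estimator based on the past data of all nodes satisfies $\sup_{Q\in\mathcal Q}\mathcal M\ge\gamma V(\mathcal Q)$, even if it knows $\gamma$, $Q$, and $\Sigma$.

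The algorithm does not depend on $\mathcal Q$, so it is asymptotically minimax over all such classes at once.

For the usual assumption that neighboring tasks evolve similarly, the approximation is also uniform in the size of the network. Take equal dimensions $M_k$, $\Sigma=I$, and positive numbers $a$ and $b_{k\ell}$. Let $\mathcal Q$ consist of the covariances for which

$$
\mathrm E\|q_{k,i}\|^2\le a\ \text{ at every node},\qquad
\mathrm E\|q_{k,i}-q_{\ell,i}\|^2\le b_{k\ell}\ \text{ on every link}. \tag{31}
$$

Put $\rho=\max\{1,\,2a/\min b_{k\ell}\}$. If $Q\in\mathcal Q$, then $Q_{\rm d}/\rho\in\mathcal Q$. By convexity, $(Q+\delta Q_{\rm d})/(1+\delta\rho)\in\mathcal Q$ as well. Therefore

$$
\mathcal K_G(Q+\delta Q_{\rm d})\le\sqrt{1+\delta\rho}\;V(\mathcal Q),\qquad
\operatorname{Tr}Q\le\sqrt a\,\operatorname{Tr}Q_{\rm d}^{1/2}\le\sqrt{\rho a}\;V(\mathcal Q).
$$

Substitution into (28) gives an explicit bound.

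**Corollary 5.2 (Similar Tasks):** Suppose that Assumption 2.1 holds with $\Sigma=I$ and with drift covariance in the class (31). Then the combiners (10) satisfy

$$
\mathcal M\le\Big(1+3\rho\sqrt{\chi/L}+5L\sqrt{\rho a}\Big)V(\mathcal Q).
$$

For $L=\lceil a^{-1/3}\rceil$ and $a\le1$, the factor is $1+O(a^{1/6})$. The implied constant depends only on $\rho$ and $\chi$, and not on $N$.

### B. Attaining the Kalman Filter for the True Covariance

Consider the Gaussian model, and suppose that $\mathcal K_G(Q)=\mathcal K(Q)$. The estimate $\psi_i$ from (10) is a function of the past data, so

$$
\mathrm E\|w_i-\psi_i\|_{\Sigma^{-1}}^2=\mathrm E\|w_i-\hat w_i\|_{\Sigma^{-1}}^2+\mathrm E\|\hat w_i-\psi_i\|_{\Sigma^{-1}}^2 .
$$

By (30), the long-run average of the left side is at most $\gamma\mathcal K(Q)+o(\gamma)$. By (6), that of the first term on the right is at least $\gamma\mathcal K(Q)$. Hence

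$$
\limsup_{T\to\infty}\frac1T\sum_i\sum_{k=1}^N\mathrm E\|\psi_{k,i}-\hat w_{k,i}\|_{\Sigma_k^{-1}}^2=o(\gamma). \tag{32}
$$

Every node then reproduces its own block of the centralized Kalman estimate to first order.

The equality $\mathcal K_G(Q)=\mathcal K(Q)$ holds for every $\Sigma$ when $\mathcal C(Q)=\{Q\}$. This property is called *universal completability* [23], and it is the Gram-matrix counterpart of universal rigidity. We verify it for the partial observation model (3) under two conditions. The arguments are block versions of the known lateration [24] and stress-matrix [23], [25] arguments.

*Condition A:* The nodes can be ordered so that an initial group, possibly a single node, is fully connected, and the following holds for each later node $k$. The rows of $H_k$ lie in the span of the rows of the matrices $H_\ell$ of its earlier neighbors.

*Condition B:* There is a matrix $\Omega\succeq0$, supported on $G$, whose null space is the range of $H$. In addition, $\operatorname{col}\{H_\ell:\ell\in\mathcal N_k\}$ has rank $P$ for every $k$.

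Assume Condition A, and let $Q'\in\mathcal C(Q)$. Write $Q=ZZ^T$ with $Z=HQ_\theta^{1/2}$, and write $Q'=Z'Z'^T$. Pad both factors with zero columns to a common width. The two Gram matrices agree on the initial group. After an orthogonal transformation of $Z'$, we therefore have $Z'_k=Z_k$ on that group.

Suppose that $Z'_\ell=Z_\ell$ for all $\ell$ before a later node $k$. Equality of the link blocks gives $(Z'_k-Z_k)Z_\ell^T=0$ for every earlier neighbor $\ell$. By the span condition, $(Z'_k-Z_k)Z_k^T=0$. It follows that

$$
Q'_{kk}=Q_{kk}+(Z'_k-Z_k)(Z'_k-Z_k)^T,
$$

which forces $Z'_k=Z_k$. By induction, $Q'=Q$.

Now assume Condition B. Every $Q'\in\mathcal C(Q)$ satisfies $\operatorname{Tr}(\Omega Q')=\operatorname{Tr}(\Omega Q)=0$. Its range thus lies in that of $H$, and $Q'=H(Q_\theta+S)H^T$ for some symmetric $S$. Equality of the node and link blocks gives $H_kSH_\ell^T=0$ for $\ell\in\mathcal N_k$. The rank condition gives $H_kS=0$ for every $k$, and so $S=0$.

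These arguments, together with Lemma 4.1c, prove the following.

**Theorem 5.3 (Centralized Performance at Every Node):** In the Gaussian model and the regime (29), the combiners (10) satisfy $\mathcal M=\gamma\mathcal K(Q)+o(\gamma)$ and (32) in each of the following cases.

a) $\mathcal C(Q)=\{Q\}$. In particular, this holds in the model (3) under Condition A or Condition B, for all $Q_\theta\succ0$ and all $\Sigma$.

b) $Q\succ0$, and $(\Sigma^{-1/2}Q\Sigma^{-1/2})^{-1/2}$ is supported on $G$.

*Remark 5.4 (Subspace-Constrained Diffusion):* The designs of [5], [6] require a matrix $W$, supported on $G$, whose powers converge to the orthogonal projection onto the range of $H$. If a symmetric $W$ of this kind exists, then $\Omega=I-W$ satisfies the first part of Condition B. Every completion then has rank at most $P$. Even without the rank condition on neighborhoods, it follows that

$$
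\mathcal K_G(Q)\le\sqrt{P\operatorname{Tr}(\Sigma^{-1}Q)} .
$$

Centralized projected LMS, applied to the whitened data with stepsize $\mu\in(0,2)$, has misadjustment

$$
\frac{\mu^2P+\gamma^2\operatorname{Tr}(\Sigma^{-1}Q)}{\mu(2-\mu)}\ \ge\ \gamma\sqrt{P\operatorname{Tr}(\Sigma^{-1}Q)} .
$$

The mere *existence* of a symmetric design therefore ensures that (10) does at least as well, to first order, as centralized projected LMS with its best stepsize. The nodes need to know neither $W$ nor the subspace.

### C. Random Regressors

Suppose now that node $k$ observes, as in [1], the scalar measurement

$$
d_k(i)=u_{k,i}w_{k,i}+\nu_k(i) \tag{33}
$$

together with the row regressor $u_{k,i}$.

*Assumption 5.5:* At each node, the regressors are identically distributed over time, with finite eighth moments and $R_k=\mathrm E\,u_{k,i}^Tu_{k,i}\succ0$. The noise $\nu_k(i)$ is zero-mean Gaussian with variance $\sigma_k^2>0$. The parameters follow the Gaussian model. All regressors and noise samples are independent of one another and of the parameters. Node $k$ knows its own $R_k$.

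If the regressors of a node excite only a subspace of a common parameter, we take $w_{k,i}$ to be the coordinates of the parameter in that subspace. This is the situation of (3).

Node $k$ runs a stand-alone LMS filter $x_{k,i}$ with stepsize $\mu=1/L$ and $x_{k,1}=0$. It forms

$$
\begin{aligned}
y_{k,i}&=x_{k,i}+R_k^{-1}u_{k,i}^T\big(d_k(i)-u_{k,i}x_{k,i}\big),\\
x_{k,i+1}&=x_{k,i}+\mu\,u_{k,i}^T\big(d_k(i)-u_{k,i}x_{k,i}\big),
\end{aligned} \tag{34}
$$

and uses $y_{k,i}$ in place of $d_{k,i}$ in (7) and (10). With $\Sigma_k=\sigma_k^2R_k^{-1}$, the measure (4) is again the sum of the excess mean-square errors divided by the noise variances. The Appendix proves the following.

**Theorem 5.6 (Random Regressors):** Under Assumption 5.5, the conclusions of Theorems 5.1 and 5.3 hold, under the same conditions on $\mathcal Q$ and $Q$, for the algorithm given by (34) and (10). Here $\Sigma_k=\sigma_k^2R_k^{-1}$, and $\hat w_i$ is the Kalman estimate based on all past measurements and regressors.

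## VI. EXAMPLES

The examples refer to the Gaussian model in the regime (29).

*Example 1 (Common Parameter):* Let $H_k=I$ at every node of a connected graph. Condition A holds in any breadth-first order. The network attains

$$
\mathcal M=\gamma\operatorname{Tr}\big(F^{1/2}Q_\theta F^{1/2}\big)^{1/2}+o(\gamma),\qquad F=\sum_k\Sigma_k^{-1}.
$$

In the model (33), $F=\sum_kR_k/\sigma_k^2$. The combiners thus achieve both the optimal weighting of unequal nodes and the optimal tracking speed in each direction.

*Example 2 (One Direction per Node):* Place $N\ge4$ nodes on a ring, with $P=2$ and $H_k=[\cos(\pi k/N),\ \sin(\pi k/N)]$. Define $\Omega$ by

$$
x^T\Omega x=2\cos(\pi/N)\sum_{k=1}^Nx_k^2-2\sum_{k=1}^{N-1}x_kx_{k+1}+2x_Nx_1 .
$$

Its eigenvalues are $2\cos(\pi/N)-2\cos((2j+1)\pi/N)$ for $j=0,\dots,N-1$. They are nonnegative, exactly two vanish, and the null space is the range of $H$. Condition B holds. Each node measures one scalar, transmits one scalar, and knows none of the directions. It nevertheless tracks its component, to first order, as well as a fusion center that knows the model and receives all the data.

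*Example 3 (A Smooth Field):* Let $M_k=1$, $\Sigma=\sigma^2I$, and $Q=(\kappa I+\mathcal L)^{-2}$, where $\kappa>0$ and $\mathcal L$ is any weighted Laplacian of $G$. The tasks are all distinct and obey no exact linear relation. Theorem 5.3b applies, although the nodes know neither $\kappa$ nor the link weights.

*Example 4 (The Completion Cannot Be Dropped):* Let $G$ be a connected bipartite graph with parts of sizes $N_1$ and $N_2$, and let $\Sigma=I$. Each part tracks its own scalar random walk with increment variance $\gamma^2$, and the two walks are independent. Then

$$
\mathcal K(Q)=\sqrt{N_1}+\sqrt{N_2},\qquad \mathcal K_G(Q)=N,
$$

the second value being attained by the completion $I$. The data of a node's neighbors are independent of its own parameter and data. Stand-alone Kalman filters are therefore locally optimal, and they have $\mathcal M\ge\gamma N$. Hence $\mathcal K_G$ cannot be replaced by $\mathcal K$ in Theorem 4.2, even on connected graphs.

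## VII. CONCLUSION

We studied networks in which each node chooses its combination weights only to minimize its own variance. For slowly drifting random-walk parameters on an undirected graph, such a network performs at least as well, to first order, as the centralized Kalman filter for the least favorable completion of the drift covariance. For Gaussian data, this makes one model-free combiner asymptotically minimax over all compact local classes. It also gives centralized performance at every node whenever the completion is unique.

The results concern long-run time averages. We have not analyzed the transient behavior or shown that the weights converge. The bound is sharp in the minimax sense, but we do not claim that (10) meets it with equality for every individual $Q$.

## APPENDIX
## PROOF OF THEOREM 5.6

It suffices to establish (30), up to a factor $1+o(1)$, and (6) for the model (33). Let $\mathcal F_i$ be generated by $w_1,\dots,w_i$ and the data before time $i$. Below, $c$ denotes constants that do not depend on $i$, $\gamma$, or $L$, and that are uniform over compact sets of $Q$.

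*Upper bound.* Omit the node index and put $\tilde x_i=w_i-x_i$. Then $\tilde x_{i+1}=a_i+\xi_i$, where

$$
a_i=(I-\mu R)\tilde x_i,\qquad \xi_i=-\mu(u_i^Tu_i-R)\tilde x_i-\mu\,u_i^T\nu(i)+q_i .
$$

Let $\eta=\mu^2+\gamma^2$. Given $\mathcal F_i$, the vector $\xi_i$ has mean zero, second moment at most $c(\mu^2\|\tilde x_i\|^2+\eta)$, and fourth moment at most $c(\mu^4\|\tilde x_i\|^4+\eta^2)$. We use the elementary inequality

$$
\|a+\xi\|^4\le\|a\|^4+4\|a\|^2a^T\xi+8\|a\|^2\|\xi\|^2+3\|\xi\|^4 .
$$

Let $\lambda$ be the smallest eigenvalue of $R$. For small $\mu$, we have $\|a_i\|^4\le(1-\mu\lambda)\|\tilde x_i\|^4$. The term $c\eta\|\tilde x_i\|^2$ is at most $(\mu\lambda/4)\|\tilde x_i\|^4$ plus a constant multiple of $\eta^2/\mu$. Thus, for small $\mu$,

$$
\mathrm E\|\tilde x_{i+1}\|^4\le(1-\mu\lambda/2)\,\mathrm E\|\tilde x_i\|^4+c\,\eta^2/\mu .
$$

The fourth moments of $\tilde x_i$ are therefore bounded, and

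$$
\limsup_{i\to\infty}\mathrm E\|\tilde x_i\|^2\le c\,\eta/\mu=c\,(1/L+\gamma^2L).
$$

This tends to zero in the regime (29).

From (34), $y_{k,i}=w_{k,i}+v_{k,i}$ with

$$
v_{k,i}=\big(R_k^{-1}u_{k,i}^Tu_{k,i}-I\big)\tilde x_{k,i}+R_k^{-1}u_{k,i}^T\nu_k(i).
$$

Given $\mathcal F_i$, these vectors have zero mean and are independent across the nodes. Their fourth moments are bounded, and

$$
\mathrm E\,v_{k,i}v_{k,i}^T\preceq\sigma_k^2R_k^{-1}+c\,\mathrm E\|\tilde x_{k,i}\|^2\,I .
$$

Assumption 2.1 hence holds with $(1+o(1))\Sigma$ in place of $\Sigma$. Theorems 3.2 and 4.2 give (30) up to a factor $1+o(1)$.

*Lower bound.* The following is the posterior Cramér–Rao bound [26] for this model. Given the regressors, the model is linear and Gaussian. Suppose first that the covariance of $w_1$ is nonsingular. The inverse $Y_i$ of the Kalman error covariance obeys

$$
Y_{i+1}=\Gamma(Y_i+U_i),\qquad \Gamma(Y)=(Y^{-1}+\gamma^2Q)^{-1},\qquad U_i=\operatorname{diag}\{u_{k,i}^Tu_{k,i}/\sigma_k^2\},
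$$

and $\mathrm E\,U_i=\Sigma^{-1}$. The map $\Gamma$ is monotone and concave, because

$$
x^T\Gamma(Y)x=\min_y\big\{\|x-\gamma Q^{1/2}y\|_Y^2+\|y\|^2\big\}.
$$

By induction and Jensen's inequality, $\mathrm E\,Y_i\preceq\bar Y_i$, where $\bar Y_{i+1}=\Gamma(\bar Y_i+\Sigma^{-1})$ and $\bar Y_1=Y_1$. Convexity of the matrix inverse then gives $\mathrm E[Y_i^{-1}]\succeq\bar Y_i^{-1}$.

The right side is the Kalman error covariance of the Gaussian model (2). A singular initial covariance is handled by adding $\varepsilon I$ and letting $\varepsilon\to0$ for each fixed $i$. Hence (6) holds for (33), and the arguments of Sections V-A and V-B apply unchanged. ∎
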